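# NEAREST NEIGHBOR ESTIMATES OF ENTROPY FROM INACCURATELY RECORDED DATA

Claude

*Autonomous unpublished manuscript*

## SYNOPTIC ABSTRACT

Higher order nearest neighbor estimators of entropy were proposed as a protection against inaccurate recording of the data. We determine how much protection is possible. Consider $n$ observations from a density on the $p$-dimensional torus which is bounded away from zero and has Hölder smoothness $\beta>p/4$. Suppose that they are recorded with root mean square error at most $\delta$. If the errors act on each observation separately, the minimax mean absolute error for entropy is of order

$$n^{-1/2}+\delta+\delta^{2\beta/(\beta+1)}.$$

If the errors may depend on the whole sample, exactly one more term appears, namely $(\delta^2/n)^{2\beta/(4\beta+p+2)}$. Both rates are attained by a weighted average of nearest neighbor estimators with clipped distances. For $p\ge2$ and $p/4<\beta<p/2$, the estimator based on a single order $k$, for any $k$ up to a small multiple of $n$, needs more accurate data than this average to reach the root-$n$ rate.

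**Key Words and Phrases:** Bias, entropy, $k^{th}$ nearest neighbor, minimax rate, recording errors, torsional angles, Wasserstein contamination.

## 1. INTRODUCTION

The internal entropy of a molecule is estimated from a sample of its torsional angles. Before the angles reach the statistician they have been rounded, and often compressed or otherwise processed. Some of these operations act on one observation at a time, while others use the whole sample. It is natural to ask how accurate the recorded angles have to be.

Let $X_1,\ldots,X_n$ be independent observations from a probability density function (pdf) $f$ on the torus $(\mathbb R/\mathbb Z)^p$, and let $H(f)=-\int f\ln f$. A difference of two points is always represented by its shortest vector. Let $R_{i,k}$ be the distance from the $i^{th}$ point to its $k^{th}$ nearest neighbor, $V$ the volume of the unit ball, and $\Psi$ the digamma function. Singh, Misra, Hnizdo, Fedorowicz, and Demchuk (2003) studied the estimator

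$$\hat H_k=\frac pn\sum_{i=1}^n\ln R_{i,k}+\ln V+\Psi(n)-\Psi(k),\tag{1}$$

with $\ln n$ in place of $\Psi(n)$. The case $k=1$ is due to Kozachenko and Leonenko (1987). The reason given for taking $k>1$ was that first neighbor distances are too small to be recorded reliably.

The later theory concerns exact observations. Delattre and Fournier (2017) proved asymptotic normality for $k=1$, and Jiao, Gao, and Han (2018) obtained nearly minimax rates. Sricharan, Wei, and Hero (2013) and Berrett, Samworth, and Yuan (2019) reduced the bias by weighting. The smoothness threshold $p/4$ for root-$n$ estimation of integral functionals goes back to Bickel and Ritov (1988), Birgé and Massart (1995), and Laurent (1996).

Small displacements of all the observations have been studied as Wasserstein contamination (Zhu, Jiao, and Steinhardt, 2022). The closest work is that of Chao and Dobriban (2023). They considered independent and joint displacements in location, regression and density estimation, and we use their two models. Canonne, Hopkins, Li, Liu, and Narayanan (2023) separated oblivious from adaptive outliers in testing a Gaussian mean. We know of no corresponding rates for entropy.

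Fix $\beta>0$ and $L>1$, and put $m=\lceil\beta\rceil-1$. Let $\mathcal F$ be the class of pdfs $f\ge1/L$ whose derivatives of orders $0,\ldots,m$ are bounded by $L$, and whose derivatives of order $m$ are Hölder continuous with exponent $\beta-m$ and constant $L$. We observe only $Y=(Y_1,\ldots,Y_n)$, where

$$\frac1n\sum_{i=1}^nE|Y_i-X_i|^2\le\delta^2,\qquad 0<\delta\le1.\tag{2}$$

We distinguish three types of errors.

- **Type J (joint):** any joint distribution of $(X,Y)$ satisfying (2).
- **Type I (independent):** in addition, the pairs $(X_i,Y_i)$ are independent and identically distributed. This includes rounding and additive noise of unknown distribution.
- **Type B (bounded):** any joint distribution with $|Y_i-X_i|\le\delta$ for all $i$.

Let $M_J$, $M_I$ and $M_B$ be the corresponding minimax risks $\inf_{\hat H}\sup E|\hat H(Y)-H(f)|$. The supremum is over $f\in\mathcal F$ and over errors of the given type. Put

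$$\Delta_1=n^{-1/2}+\delta+\delta^{2\beta/(\beta+1)},\qquad \Delta_2(\delta)=\left(\frac{\delta^2}{n}\right)^{2\beta/(4\beta+p+2)}.\tag{3}$$

Our main result, Theorem 21, states that for $\beta>p/4$,

$$M_I\asymp\Delta_1,\qquad M_J\asymp\Delta_1+\Delta_2(\delta).\tag{4}$$

The term $\Delta_2$ arises because errors which depend on the sample can slightly magnify its own chance fluctuations. In this way they turn a uniform sample into an exact sample from a random pdf of smaller entropy.

In Section 2, we define the estimator and bound its risk. In Section 3, we prove the matching lower bounds, and a lower bound for estimators which use a single $k$. Section 4 gives an example, and Section 5 returns to torsional angles. Throughout, positive constants $c,C,\ldots$, including those in $O(\cdot)$ and $\asymp$, depend only on $p,\beta,L$. We write $b=\min(\beta,1)$.

## 2. AVERAGED NEAREST NEIGHBOR ESTIMATOR OF ENTROPY

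Let $q$ be the least integer greater than $2\beta$. We use weights $w_j=W(j/k)/k$, where $W$ vanishes outside $[1/2,1]$, has Lipschitz constant at most $C$, and satisfies

$$\sum_jw_j=1,\qquad \sum_jw_j\frac{\Gamma(j+l/p)}{\Gamma(j)}=0,\quad 1\le l<q.\tag{5}$$

Conditions of this form are due to Berrett et al. (2019). Their weights are carried by a bounded number of orders $j$. Here it is important that the weights vary slowly with $j$.

To obtain such weights, take $W(s)=(s-\frac12)_+(1-s)_+\sum_{l=0}^{q-1}\gamma_ls^{l/p}$. Divide the $l^{th}$ equation of (5) by $k^{l/p}$. As $k\to\infty$, the matrix of this system for the $\gamma_l$ converges to the Gram matrix of the functions $s^{l/p}$ with weight $(s-\frac12)_+(1-s)_+$, which is nonsingular. Thus the $\gamma_l$ exist and are bounded for large $k$.

Fix $A>1$ with $VA^p\ge2L$ and $VA^{-p}\le1/(4L)$. Let $\lambda$ be a smooth nondecreasing function which equals $p\ln s$ on $[1/A,A]$ and is constant on $[0,1/(2A)]$ and on $[2A,\infty)$. For a large constant $C_0$ and a small constant $c_0$, assume in this section that

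$$C_0\ln n\le k\le c_0n,\qquad\text{and put}\quad h=(k/n)^{1/p},\quad\eta=\delta/h.\tag{6}$$

In particular, we may assume $(2A+4)h<1/2$. Define

$$\hat T_k=\frac1n\sum_{i=1}^nS_i+\ln(Vh^p)+\Psi(n)-\sum_jw_j\Psi(j),\qquad S_i=\sum_jw_j\lambda(R_{i,j}/h).\tag{7}$$

When the distances involved lie in $[h/A,Ah]$, this is exactly $\sum_jw_j\hat H_j$.

For the exact sample, let $U_{i,j}$ be the probability under $f$ of the ball with center $X_i$ and radius $R_{i,j}$. It has the Beta$(j,n-j)$ distribution and is independent of $X_i$.

The first lemma uses the cone argument of Stone (1977).

**Lemma 8.** *For any configuration of points, ties allowed, moving one point changes $\hat T_k$ by at most $C/n$.*

**Proof.** Each $S_i$ is bounded. It therefore suffices to show that deleting a point $y_l$ changes $\sum_{i\ne l}S_i$ by at most $C$. After the deletion, the $j^{th}$ distance from $y_i$ lies in $[R_{i,j},R_{i,j+1}]$. Since $|w_j|\le C/k$ and $\lambda$ is bounded and monotone, $S_i$ changes by at most $C/k$.

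It changes only if the closed ball about $y_i$ through $y_l$ contains at most $k$ points other than $y_i$. Cover the space by $C$ closed cones with apex $y_l$ and angular diameter at most $\pi/3$. In each cone, take the affected point farthest from the apex. Its ball contains all the affected points of that cone. Hence at most $Ck$ points are affected. ∎

Bounding the change in each distance separately suggests an error of order $\eta$. The next theorem shows that most of this error cancels, however the displacements are chosen.

**Theorem 9.** *For $f\in\mathcal F$ and errors of type J,*

$$E|\hat T_k(Y)-\hat T_k(X)|\le C\eta\,(\eta+h^b+k^{-1/2})+C/n.$$

**Proof.** Replace $Y_i$ by $X_i$ whenever $|Y_i-X_i|>h$. By Lemma 8 and (2), the expected absolute change in $\hat T_k(Y)$ is at most $C\eta^2$. We may thus write $Y_i=X_i+hu_i$, where $|u_i|\le1$ and $\|u\|^2=n^{-1}\sum|u_i|^2$ has mean at most $\eta^2$.

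Write $i\sim l$ if $i\ne l$ and $|X_i-X_l|\le(2A+2)h$. By Chernoff's bound and (6), every $i$ has at most $C_1k$ partners, except on an event of probability at most $1/n$. That event contributes $O(1/n)$. On its complement,

$$\frac1{nk}\sum_{i\sim l}|u_l-u_i|^2\le C\|u\|^2.\tag{10}$$

We first reduce $S_i$ to a sum over pairs. Fix $i$ and put

$$a_l=\min(|X_l-X_i|/h,\,2A),\qquad a'_l=\min(|Y_l-Y_i|/h,\,2A),\qquad l\neq i.$$

Both equal $2A$ unless $l\sim i$. Their order statistics therefore agree for $j>C_1k$. Since sorting does not increase Euclidean distance,

$$\sum_j(a'_{(j)}-a_{(j)})^2\le\sum_{l:\,l\sim i}|u_l-u_i|^2.$$

With $G_x(s)=\int_0^sW(Vf(x)t^p)\lambda'(t)\,dt$, we have the identity

$$S_i(Y)-S_i(X)=\frac1k\sum_{l\ne i}\left[G_{X_i}(a'_l)-G_{X_i}(a_l)\right]+\frac1k\sum_j\int_{a_{(j)}}^{a'_{(j)}}\left[W(j/k)-W(Vf(X_i)t^p)\right]\lambda'(t)\,dt.\tag{11}$$

The $j^{th}$ integral has absolute value at most $C|a'_{(j)}-a_{(j)}|\,(e_{ij}+|a'_{(j)}-a_{(j)}|)$, where

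$$e_{ij}=\left|W(j/k)-W(Vf(X_i)a_{(j)}^p)\right|\le C\left(h^b+|nU_{i,j}-j|/k\right).$$

To verify the last inequality, note that $nU_{i,j}/k=Vf(X_i)a_{(j)}^p+O(h^b)$ if $a_{(j)}<2A$. Otherwise $W$ vanishes at both of these arguments.

Since $E(nU_{i,j}-j)^2\le j$, we get $Ee_{ij}^2\le C(h^{2b}+1/k)$ for $j\le C_1k$. By (10) and the Cauchy–Schwarz inequality, the average over $i$ of the second term in (11) has expected absolute value at most $C\eta(\eta+h^b+k^{-1/2})$.

We turn to the sum over pairs. The function $z\mapsto G_x(|z|)$ has a bounded Lipschitz gradient. Let $F(x,y)$ be this gradient at $z=(y-x)/h$. By Taylor's formula and (10), the average over $i$ of the first term in (11) is

$$\frac1n\sum_lu_l\cdot D_l+O(\|u\|^2),\qquad D_l=\frac1k\sum_{i\ne l}\left[F(X_i,X_l)-F(X_l,X_i)\right].\tag{12}$$

For fixed $x$, the function $F(x,y)$ is odd in $y-x$ and vanishes for $|y-x|>2Ah$. For $|y-x|\le2Ah$, we have $F(y,x)=-F(x,y)+O(h^b)$ and $f(y)=f(x)+O(h^b)$. Therefore

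$$h^{-p}\int\left[F(y,x)-F(x,y)\right]f(y)\,dy=O(h^b).\tag{13}$$

Given $X_l$, the summands of $D_l$ are independent. Hence $E|D_l|^2\le C(h^{2b}+nh^p/k^2)=C(h^{2b}+1/k)$. The Cauchy–Schwarz inequality in (12) completes the proof. ∎

For independent errors, the term $\eta k^{-1/2}$ is absent from the mean.

**Theorem 14.** *For $f\in\mathcal F$ and errors of type I,*

$$|E\hat T_k(Y)-E\hat T_k(X)|\le C\eta\,(\eta+h^b).$$

**Proof.** Discard the displacements larger than $h$ as before. The pairs remain independent and identically distributed, so that

$$h^{-p}E\left[|u_2-u_1|^2I(1\sim2)\right]\le C\eta^2.$$

Condition on $(X_1,Y_1)$. Put $a=|X_2-X_1|/h$ and $a'=|Y_2-Y_1|/h$, and define

$$\mu(t)=h^{-p}P(a\le t),\qquad\nu(t)=h^{-p}P(a'\le t),\qquad\Phi(s)=\sum_jw_jP\left[\mathrm{Bin}(n-1,sh^p)\ge j\right].$$

The conditional mean of $S_1(Y)-S_1(X)$ is $-\int_0^{2A}[\Phi(\nu)-\Phi(\mu)]\lambda'\,dt$. Differentiating the binomial probabilities gives $|\Phi'|\le k\max|w_j|\le C$ and $|\Phi''|\le k^2\max|w_{j+1}-w_j|\le C$. As $\mu(t)=Vf(X_1)t^p+O(h^b)$,

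$$\Phi(\nu)-\Phi(\mu)=\Phi'(Vf(X_1)t^p)(\nu-\mu)+O\left(h^b|\nu-\mu|+(\nu-\mu)^2\right).\tag{15}$$

Let $C_2$ bound both $\mu$ and its Lipschitz constant on $[0,2A+2]$. For $t\le2A$, put $D(t)=|\nu(t)-\mu(t)|$, so that $D(t)\le C_2$. For $0<s<D(t)/C_2$,

$$h^{-p}P\left[t\text{ lies between }a\text{ and }a',\ |a-t|\ge s\right]\ge D(t)-C_2s.$$

Indeed, the left side is at least $\nu(t)-\mu(t+s)$ and at least $\mu(t-s)-\nu(t)$. The event on the left implies $1\sim2$. Integrating over $s$ and $t$, and then removing the conditioning, gives

$$E\int_0^{2A}(\nu-\mu)^2dt\le C_2h^{-p}E\left[(a'-a)^2I(1\sim2)\right]\le C\eta^2.$$

Thus the remainder in (15) contributes $O(\eta h^b+\eta^2)$.

Now define $G$ and $F$ as before, with $\Phi'$ in place of $W$; the proof of (13) is unchanged. The linear term of (15) contributes

$$h^{-p}E\left[G_{X_1}(a')-G_{X_1}(a)\right]=h^{-p}E\left[u_2\cdot\left(F(X_1,X_2)-F(X_2,X_1)\right)\right]+O(\eta^2).$$

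Since $X_1$ is independent of $(X_2,u_2)$, (13) bounds this by $C(\eta h^b+\eta^2)$. ∎

We also need the bias for exact data. For a positive continuous periodic function $g$ and $t\ge0$, define $\sigma=\sigma_t(x)$ and $K(t;g)$ by

$$\int_{|y|\le\sigma}g(x+ty)\,dy=1,\qquad K(t;g)=\int g\ln(V\sigma_t^p).$$

The ball of radius $t\sigma_t(x)$ about $x$ has mass $t^p$, and $K(0;f)=H(f)$.

**Lemma 16.** *For $f\in\mathcal F$ and $0<\tau\le c$, there is a polynomial $\Pi$ of degree less than $q$ such that $\Pi(0)=H(f)$ and $|K(t;f)-\Pi(t)|\le C\tau^{2\beta}$ for $0\le t\le\tau$.*

**Proof.** First let $g$ be smooth, with $1/(2L)\le g\le2L$ and $|\partial^\alpha g|\le C\ell^{-|\alpha|}$ for $|\alpha|\le q$, and let $0\le t\le\ell$. Integrating over the unit sphere, put

$$m_t(x)=\int g(x+t\sigma\theta)\,d\theta,\qquad\zeta_t(x)=-\frac1{m_t(x)}\int\theta\, g(x+t\sigma\theta)\,d\theta.$$

Differentiating the equation for $\sigma$ gives $\nabla(t\sigma_t)=\zeta_t$. Since $\int\theta\,d\theta=0$, we have $|\zeta_t|\le1-1/(4L^2)$. Hence, for $|y|\le1$, the map $\Theta_{t,y}(x)=x+t\sigma_t(x)y$ is a diffeomorphism of the torus, with Jacobian $1+\zeta_t\cdot y\ge c$.

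Let $e$ be continuous, with $g+e$ also between $1/(2L)$ and $2L$. As a function of $\sigma$, the integral $\int_{|y|\le\sigma}g(x+ty)dy$ has derivative $\sigma^{p-1}m_t\ge c$ and a bounded second derivative. The corresponding integral of $e$ and its first derivative are $O(\|e\|_\infty)$. Replacing $g$ by $g+e$ therefore changes $\ln\sigma$ by

$$-\frac1{m_t(x)}\int_{|y|\le1}e(\Theta_{t,y}(x))\,dy+O(\|e\|_\infty^2).$$

After the change of variables $z=\Theta_{t,y}(x)$, we obtain

$$K(t;g+e)-K(t;g)=\int e\,\Xi_t[g]+O(\|e\|_\infty^2),\tag{17}$$

where

$$\Xi_t[g]=\ln(V\sigma_t^p)-\int_{|y|\le1}\left[\frac{p\,g}{m_t\,(1+\zeta_t\cdot y)}\right]\circ\Theta_{t,y}^{-1}\,dy.$$

In the variables $x/\ell$ and $t/\ell$, the function $g$ has bounded derivatives up to order $q$. By the implicit function theorem, so do $\sigma$, $m_t$, $\zeta_t$ and the rescaled map $\Theta^{-1}$. Consequently

$$|\partial_t^q\,\Xi_t[g]|+|\partial_t^qK(t;g)|\le C\ell^{-q}.\tag{18}$$

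Let $f_s$ be the convolution of $f$ at scale $s$ with a smooth compactly supported kernel of integral one whose moments of orders $1,\ldots,q$ vanish. Then

$$\|f-f_s\|_\infty\le Cs^\beta,\qquad|\partial^\alpha f_s|\le Cs^{-(|\alpha|-\beta)_+}.$$

We have $(|\alpha|-\beta)_+\le|\alpha|(1-\beta/q)$ for $|\alpha|\le q$. So, for $s$ below a small constant $s_0$, every convex combination of $f_s$ and $f_{2s}$ satisfies the assumptions above with $\ell=s^{1-\beta/q}\ge s$. For these functions the bound in (18) is $Cs^{\beta-q}$.

Choose $i_0$ with $s_0/2<2^{i_0}\tau\le s_0$. For $t\le\tau$, (17) gives

$$K(t;f)=K(t;f_{2^{i_0}\tau})+\sum_{i=0}^{i_0-1}\left[K(t;f_{2^i\tau})-K(t;f_{2^{i+1}\tau})\right]+\int(f-f_\tau)\,\Xi_t[f_\tau]+O(\tau^{2\beta}).$$

The summand at scale $s=2^i\tau$ equals

$$\int_0^1\int(f_s-f_{2s})\,\Xi_t[vf_s+(1-v)f_{2s}]\,dx\,dv,$$

so its $q^{th}$ derivative in $t$ is $O(s^{2\beta-q})$. The first and third terms have $q^{th}$ derivatives $O(1)$ and $O(\tau^{2\beta-q})$. Since $q>2\beta$, these bounds add up to $O(\tau^{2\beta-q})$. Take the Taylor polynomial of the sum of the three terms, and adjust its constant term by $O(\tau^{2\beta})$. ∎

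**Theorem 19.** *Under (6), for $f\in\mathcal F$ and errors of type J,*

$$E|\hat T_k(Y)-H(f)|\le C\left(n^{-1/2}+\delta+h^{2\beta}+\frac{\delta^2}{h^2}+\frac{\delta}{h\sqrt k}\right).$$

*For errors of type I, the last term can be omitted.*

**Proof.** Since $E\ln U_{1,j}=\Psi(j)-\Psi(n)$,

$$E\hat T_k(X)=\sum_jw_jE\left[\lambda(R_{1,j}/h)+\ln(Vh^p/U_{1,j})\right].$$

For $k/2\le j\le k$, the event $h^p/4\le U_{1,j}\le2h^p$ has probability at least $1-Ce^{-ck}$. On this event $h/A\le R_{1,j}\le Ah$, and the conditional mean of the bracket given $U_{1,j}$ is $K(U_{1,j}^{1/p};f)$.

Apply Lemma 16 with $\tau=2^{1/p}h$. The polynomial is bounded on $[0,\tau]$, so $|\Pi(t)|\le C(1+t/h)^q$ for all $t\geq0$. Thus both the bracket and $\Pi(U_{1,j}^{1/p})$ have bounded second moments, and the complementary event contributes $O(1/n)$. Moreover,

$$EU_{1,j}^{l/p}=\frac{\Gamma(j+l/p)\,\Gamma(n)}{\Gamma(j)\,\Gamma(n+l/p)},$$

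so (5) gives $\sum_jw_jE\,\Pi(U_{1,j}^{1/p})=H(f)$. Hence the bias of $\hat T_k(X)$ is $O(h^{2\beta}+1/n)$.

By Lemma 8 and the inequality of Efron and Stein (1981), $\hat T_k(X)$ has variance $O(1/n)$. For errors of type I, so does $\hat T_k(Y)$. Now apply Theorem 9 or Theorem 14. The term $\eta h^b$ equals $\delta$ if $\beta\ge1$, and is at most $\eta^2+h^{2\beta}$ otherwise. ∎

## 3. LOWER BOUNDS

Let $\chi$ be a nonzero smooth function supported inside the open unit cube, scaled so that $\phi=\partial_1\chi$ satisfies $|\phi|\le1$. Divide the torus into $N^p$ cubes $Q$ of side $1/N$, with lower corners $x_Q$. Put

$$\phi_Q(x)=\phi(N(x-x_Q)),\qquad\chi_Q(x)=N^{-1}\chi(N(x-x_Q)),\qquad f_{t,\theta}=1+t\sum_Q\theta_Q\phi_Q,$$

where the $\theta_Q$ are independent fair signs. This is the usual family of alternatives (Birgé and Massart, 1995).

Transporting the uniform pdf to a fixed $f_{\epsilon,\theta}$ takes displacements of order $\epsilon/N$. The following lemma shows that the mixture over $\theta$ can be much closer. Its proof uses the flow of Moser (1965) on the space of whole samples.

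**Lemma 20.** *Let $0<\epsilon\le1/2$ and $\kappa=nN^{-p}$. A uniform sample $X$ can be coupled with $(\theta,Y)$ so that, given $\theta$, $Y$ is a random sample from $f_{\epsilon,\theta}$, and*

$$\left(E|Y_i-X_i|^r\right)^{1/r}\le C\epsilon^2N^{-1}\sqrt{r\kappa}$$

*for every $i$, both for $r=2$ and for $2\le r\le\kappa$.*

**Proof.** For $0\le t\le\epsilon$, the mixture has the smooth positive pdf $g_t(x)=E_\theta\prod_jf_{t,\theta}(x_j)$. Give the first coordinate of $x_i$ the velocity

$$v_i(t,x)=-\frac1{g_t(x)}\sum_Q\chi_Q(x_i)\,E_\theta\Big[\theta_Q\prod_{j\ne i}f_{t,\theta}(x_j)\Big],$$

and keep the other coordinates fixed. The expectation does not involve $x_i$, and $\partial_1\chi_Q=\phi_Q$. Hence $\partial_tg_t+\mathrm{div}(g_tv)=0$. The flow of this smooth field, started at $X$, therefore has pdf $g_t$ at time $t$. Let $Y$ be its position at time $\epsilon$, and draw $\theta$ from its conditional distribution given $Y$.

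Suppose that $x_i\in Q$. We have $g_t\ge\frac12E_\theta\prod_{j\ne i}f_{t,\theta}(x_j)$, and the likelihood factorizes over the cubes. Thus

$$|v_i|\le\frac CN|\tanh Z|,\qquad Z=\frac12\sum_{j\ne i}\ln\frac{1+t\phi_Q(x_j)}{1-t\phi_Q(x_j)}.$$

Under $g_t$, condition on $\theta$ and $x_i$. The summands of $Z$ are then independent and bounded by $Ct$. Their variances are $O(t^2N^{-p})$, and so are their means, because $\int\phi_Q=0$. Therefore

$$|\tanh Z|\le|Z-EZ|+\min(1,Ct^2\kappa)\le|Z-EZ|+Ct\sqrt\kappa.$$

The $L^r$ norm of $Z-EZ$ is at most $Ct\sqrt{r\kappa}$. For $r=2$ this is the variance bound, and for $2\le r\le\kappa$ it follows from Bernstein's inequality. Integrating over $t$ with Minkowski's inequality proves the assertion. ∎

**Theorem 21.** *Let $n\ge2$ and $0<\delta\le1$, and let $\Delta_1,\Delta_2$ be given by (3).*

*(a) If $\beta>p/4$, then $M_I\asymp\Delta_1$ and $M_J\asymp\Delta_1+\Delta_2(\delta)$.*

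*(b) If $\beta>p/4$, then $c\,[\Delta_1+\Delta_2(\delta/\sqrt{\ln n})]\le M_B\le C\,[\Delta_1+\Delta_2(\delta)]$.*

*(c) For every $\beta>0$, the lower bounds in (a) hold, and the upper bounds hold with the additional term $(\ln n/n)^{2\beta/p}$.*

**Proof.** For the upper bounds, take in Theorem 19

$$h\asymp\max\left\{\delta^{1/(\beta+1)},\ (\delta^2/n)^{1/(4\beta+p+2)},\ (C_0\ln n/n)^{1/p}\right\},$$

omitting the middle entry for type I. Since $k=nh^p$, the terms $\delta^2/h^2$ and, for type J, $\delta/(h\sqrt k)$ are $O(h^{2\beta})$. If this choice violates $k\le c_0n$, the asserted bound exceeds a positive constant, and the estimator $0$ suffices. For $\beta>p/4$, we have $(\ln n/n)^{2\beta/p}=O(n^{-1/2})$. Also $M_B\le M_J$.

For the lower bounds, suppose that admissible errors turn a sample from $f_0\in\mathcal F$ into an exact sample from a possibly random $f\in\mathcal F$ with $|H(f)-H(f_0)|\ge d$. By the triangle inequality, the minimax risk is then at least $d/2$. If the conversion succeeds with probability at least $1/2$, the risk is at least $d/4$. We shall also use the inequality

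$$H(1+e)\le-\frac13\int e^2\qquad\text{when }\int e=0\text{ and }|e|\le\frac12.\tag{22}$$

Consider first the pdfs $1+a\sin2\pi x_1$ for $a_0\le a\le2a_0$, with $a_0$ a small constant. They belong to $\mathcal F$, and their entropy has derivative at most $-c$ in $a$. The samples with parameters $a_0$ and $a_0(1+n^{-1/2})$ have bounded Kullback–Leibler divergence, so Le Cam's two-point bound gives the term $n^{-1/2}$. For the parameters $a_0$ and $a_0(1+\delta)$, the quantile transformation of the first coordinate moves every point by at most $\delta$. This gives the term $\delta$.

Next let $\epsilon=c_2N^{-\beta}$, with $c_2$ small. Then $1+\epsilon\sin2\pi Nx_1$ and all the $f_{\epsilon,\theta}$ belong to $\mathcal F$. By (22), their entropies are at most $-c\epsilon^2$. The quantile transformation from the uniform pdf to $1+\epsilon\sin2\pi Nx_1$ moves every point by at most $\epsilon/N$. Taking $N=\lceil\delta^{-1/(\beta+1)}\rceil$ gives the term $\delta^{2\beta/(\beta+1)}$. All errors used so far are of both types I and B.

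Now take $N=\lceil(n/\delta^2)^{1/(4\beta+p+2)}\rceil$. By Lemma 20 with $r=2$, the root mean square displacement is at most

$$Cc_2^2\sqrt n\,N^{-2\beta-1-p/2}\le\delta.$$

Hence $M_J\ge cN^{-2\beta}\ge c\Delta_2(\delta)$. This proves (a) and (c).

For (b), we may assume $n\ge8$. Take $N=\lceil(n\ln n/\delta^2)^{1/(4\beta+p+2)}\rceil$. If $\kappa<\ln n$, then $N^{-2\beta}=O(n^{-1/2})$, and there is nothing more to prove. Otherwise apply Lemma 20 with $r=\ln n$. For small $c_2$, each displacement has $L^r$ norm at most $e^{-2}\delta$, and so exceeds $\delta$ with probability at most $n^{-2}$. Record $Y$ if all displacements are at most $\delta$, and record $X$ otherwise. The conversion succeeds with probability at least $1-1/n$, so $M_B\ge cN^{-2\beta}$. ∎

We now compare $\hat T_k$ with the estimator (1). Recording errors can make (1) equal to $-\infty$ by creating ties. To make the comparison meaningful, we allow each $R_{i,k}$ in (1) to be replaced by $\max(R_{i,k},\rho)$, and call the result $\hat H_{k,\rho}$.

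**Theorem 23.** *Let $p\ge2$ and $\beta>0$. There is a constant $c_1>0$ such that, for large $n$, $1\le k\le c_0n$, $h=(k/n)^{1/p}$ and $0<\rho\le c_1h$, the maximum risk of $\hat H_{k,\rho}$ over $\mathcal F$ and errors of type B is at least*

$$c\left[h^{2\beta}+\min\left(\frac\delta h,\frac1k\right)\right].$$

**Proof.** The risk is at least half the difference between the biases in any two admissible situations. Write $R=R_{1,k}$ and $U=U_{1,k}$. The event $R>1/8$ has probability $O(e^{-cn})$. Since $p\ge2$, the Beta distribution gives $EU^{-a/p}\asymp h^{-a}$ for $a=1$ and $a=3/2$.

For the first term, we use exact data. Compare the uniform pdf with $f=1+\epsilon\cos2\pi Nx_1$, where $N=\lceil1/(c_1h)\rceil$ and $\epsilon=c_2N^{-\beta}$. A ball of radius less than $1/2$ and volume $v$ about $x$ has mass $v+\epsilon\omega(v)\cos2\pi Nx_1$. Here $\omega(v)$ is the integral of $\cos2\pi Ny_1$ over the centered ball. Thus $\omega(0)=0$, $|\omega'|\le1$ and $|\omega(v)|\le Cv^{1-1/p}/N$. The ball of mass $U$ has volume

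$$v=U-\epsilon\omega(U)\cos2\pi Nx_1+O(\epsilon^2|\omega(U)|).$$

Expand $\ln\max(v,V\rho^p)$ about $U$ and integrate against $f(x)$. The change is $O(\epsilon^2|\omega(U)|/U)$, with an additional $O(\epsilon)$ when $|\ln(U/(V\rho^p))|\le C\epsilon$. The pdf of $\ln U$ at $\ln u$ is at most $k(enu/k)^k$, so the latter event has probability $O(c_1\epsilon)$.

The means of the estimator under the two pdfs thus differ by $O(c_1\epsilon^2+e^{-cn})$. By (22), the entropies differ by at least $\epsilon^2/6$. For small $c_1$, this gives the term $h^{2\beta}$.

For the second term, let $f$ be uniform and $d=\min(\delta,c_1h/k)$. Put $Y_i=X_i+de_i$, where $e_i$ is the unit vector from $X_i$ toward its $k^{th}$ neighbor. Let $X_j$ be that neighbor for $i=1$, and put $\xi=1-e_1\cdot e_j$. With $R_{1,0}=0$, let $\Omega$ be the event

$$3c_1h\le R\le1/8,\qquad R-R_{1,k-1}\ge4d.$$

On $\Omega$,

$$\max(R_{1,k}(Y),\rho)^2\le|Y_j-Y_1|^2=R^2-2d(R-d)\xi,$$

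so the logarithm of the distance decreases by at least $d\xi/(2R)$. Off $\Omega$, it increases by at most $2d/R$. Its mean change is therefore at most

$$-\frac d2E\left[\frac{\xi\,I(R\le1/8)}R\right]+3d\,E\left[\frac{I(\Omega^c)}R\right].\tag{24}$$

Given $R\le1/8$, the $k-1$ nearer neighbors are uniform in the ball. Hence $P(\Omega^c\mid R)\le\min(1,Cc_1h/R)\le C(c_1h/R)^{1/2}$. The second expectation in (24) is thus at most $C(\sqrt{c_1}+e^{-cn})/h$.

For the first expectation, condition on $X_1$ and its $k$ neighbors, with $R\le1/8$. Then $R_{j,k}\le1/4$. The half ball $\{X_j+y:\ y\cdot e_1>0,\ |y|\le1/4\}$ is disjoint from the ball of radius $R$ about $X_1$. Condition further on the points outside this half ball, and on the distances from $X_j$ of the points inside it.

This conditioning determines which point is the $k^{th}$ neighbor of $X_j$. Either $e_1\cdot e_j\le0$, or $e_j$ is uniform on a hemisphere. As $p\ge2$, the conditional mean of $\xi$ is at least $c$ in both cases. The first expectation in (24) is therefore at least $c/h$. For small $c_1$, (24) is at most $-cd/h$, which gives the second term. ∎

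**Remark 25.** *For $\beta\le p/4$, Theorem 21(c) still determines the order of $M_J$ as $n\to\infty$ whenever $\delta\ge n^{-a}$ for a fixed $a<(2\beta+1)/p$. We do not determine it for all smaller $\delta$. We also leave open the logarithmic factor in Theorem 21(b). The estimator attaining the rates uses $\beta$, $L$ and $\delta$.*

## 4. EXAMPLE

Let $p=3$ and let $f$ be Lipschitz, so that $\beta=1$. Theorem 21 gives $M_I\asymp n^{-1/2}+\delta$, whereas

$$M_J\asymp\begin{cases}n^{-1/2},&\delta\le n^{-5/8},\\ (\delta^2/n)^{2/9},&n^{-5/8}\le\delta\le n^{-2/5},\\ \delta,&\delta\ge n^{-2/5}.\end{cases}$$

Independent errors of size $n^{-1/2}$ thus leave the rate unchanged. Joint errors of the same size lower it to $n^{-4/9}$, whatever estimator is used.

Under joint errors, the averaged estimator has risk $O(n^{-1/2})$ up to $\delta=n^{-5/8}$. By Theorem 23, a single order $k\le c_0n$ requires $\delta=O(n^{-3/4})$, and a fixed $k$ requires $\delta=O(n^{-5/6})$.

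## 5. APPLICATIONS

Let $\beta>p/4$. By Theorem 21, entropy can be estimated at the rate $n^{-1/2}$, uniformly over $\mathcal F$, if and only if $\delta=O(n^{-\gamma})$, where

$$\gamma=\max\left\{\frac12,\frac{\beta+1}{4\beta}\right\}\ \text{ for type I},\qquad\gamma=\max\left\{\frac12,\frac{\beta+1}{4\beta},\frac{p+2}{8\beta}\right\}\ \text{ for type J}.\tag{26}$$

So $\gamma\log_{10}n+O(1)$ correct decimal places per angle, in the root mean square sense, are necessary and sufficient against errors of the given type. The two exponents differ exactly when $\beta<\min\{p/2,(p+2)/4\}$. By Theorem 19, the choice $k\asymp n^{1-p/(4\beta)}$ works throughout the permitted range and does not depend on $\delta$.

For $p\ge2$, minimizing the bound of Theorem 23 over $k$ gives at least

$$c\min\left\{\delta^{2\beta/(2\beta+1)},\ n^{-2\beta/(2\beta+p)}\right\}.$$

If $p/4<\beta<p/2$, a single order $k\le c_0n$ can therefore reach the root-$n$ rate under joint errors only when $\delta=O(n^{-(2\beta+1)/(4\beta)})$. This exponent is strictly larger than both exponents in (26).

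Singh et al. (2003) treated methanol ($p=1$) and diethyl ether ($p=4$). For pdfs in $\mathcal F$ with $\beta=2$, (26) gives $\gamma=1/2$ in both dimensions and for both types of error. For $p=4$ and joint errors, Theorem 23 shows that every fixed $k$ requires $\delta=O(n^{-3/4})$. Higher order neighbors thus provide the best possible protection, in rate, once their number grows with $n$ and they are averaged as in (7).
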